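# THE BIT COMPLEXITY OF LINEAR FEASIBILITY PROBLEMS GIVEN BY SEPARATION ORACLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a matrix with $n$ columns and integer entries of absolute value at most $2^B$, accessible through an oracle which returns a violated row. We give a randomized algorithm which, with high probability, finds a nonzero solution of $Ax\ge\mathbf 0$ or correctly decides that the cone of solutions is not full-dimensional. Apart from the work of the oracle, it needs $\tilde O(n^4B^2)$ bit operations, without fast matrix multiplication. This is smaller by a factor of about $n$ than the cost of the fastest cutting plane methods run at the precision which the problem requires. We also prove that every algorithm which writes each query in full needs $\Omega(n^4B^2)$ bit operations. In this model, the bit complexity of the problem is therefore determined up to logarithmic factors.

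## 1. Introduction

This paper determines, up to logarithmic factors, the time needed to solve a full-dimensional system of homogeneous linear inequalities with integer coefficients given by a separation oracle. Time is measured in bit operations, and the work of the oracle is not counted. The parameters are the number of variables $n$ and a bound $2^B$ on the absolute values of the coefficients. The notation $\tilde O$ hides powers of $\log(nB)$.

The ellipsoid method solves the problem in polynomial time; see Grötschel, Lovász, and Schrijver [8]. Chubanov [4] showed that a much simpler rescaling algorithm, analyzed by means of determinants, is also polynomial in the Turing model. In our parameters, his bound is about $n^7B$ arithmetic operations on numbers of polynomial size.

Cutting plane methods need fewer arithmetic operations. Let $\kappa$ be $n$ times the ratio of the outer and inner radii of the problem. Vaidya [16] uses $O(n\log\kappa)$ oracle calls. Following Lee, Sidford, and Wong [12], Jiang, Lee, Song, and Wong [10] reduced the total work to $O(n^3\log\kappa)$ arithmetic operations. Obozov and Gasnikov [14] recently obtained this bound deterministically in exact arithmetic, and they list the bit complexity as open.

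For our problem, $\log\kappa$ can be of order $nB$, and the coordinates of the query points need that many bits. Even a perfectly stable implementation of these methods at uniform precision would thus give a bound of order $n^5B^2$. We know of no better earlier bound. The obstacle is that these methods work with a matrix of $n^2$ long numbers in every iteration, while a query consists of only $n$ such numbers.

Our results are as follows:

- We give a Monte Carlo algorithm with $O(n^2(B+\log n))$ oracle calls and $\tilde O(n^4B^2)$ bit operations (Theorem 4.1).
- We prove that every algorithm, randomized or not, needs $\Omega(n^2B)$ queries of $\Omega(n^2B)$ bits each (Theorem 5.1). Hence the running time is optimal up to logarithmic factors, provided that each query is written in full.
- As a tool, we show that a nonsingular integer matrix with $B$-bit entries can be maintained under rank-one updates so that systems with $B$-bit right-hand sides are solved exactly. The randomized amortized cost is $\tilde O(n^2B)$ bit operations, regardless of the condition number (Lemma 3.2).

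The outer scheme, a basic procedure alternating with rescalings and analyzed by Sylvester's identity and Hadamard's inequality, is that of [4]. Rescalings of higher rank were used by D. Dadush, L. Végh, and G. Zambelli [5] and by Hoberg and Rothvoss [9]. Our basic procedure inserts rows with small leverage, as in [16], and its step resembles that of the second-order perceptron [3]. The order of the number of oracle calls is not new. The new point is that the rescaling matrix never has to be written down. Integrality forces rows of very different weights to interact through subspaces of small dimension, and this lets us assemble each query from parts of earlier ones. Grouping rows by weight goes back to Vavasis and Ye [17]. Other borrowed ideas are credited where they are used.

## 2. Algorithm

Logarithms are binary, $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_H^2=x^THx$, and $\mathbf e_j$ is a unit vector. We count bit operations on a random access machine. Multiplication, division, and the extended greatest common divisor of $k$-bit integers take $k(\log k)^{O(1)}$ bit operations [7].

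The problem is
$$Ax\ge\mathbf 0,\quad x\ne\mathbf 0, \tag{2.1}$$
where $A$ has $n\ge2$ columns and integer entries in $[-2^B,2^B]$. The integers $n$ and $B\ge1$ are known. Given $x$, the oracle confirms that $Ax\ge\mathbf 0$ or returns a row $a^T$ with $a^Tx<0$. We must solve (2.1) or decide that the cone is not full-dimensional. Under the assumption of [4] that the cone is full-dimensional or equal to $\{\mathbf 0\}$, this decides (2.1).

Put $L=n(B+\log n)$. Fix an integer $T=O(n\log n)$ such that $m=n+T$ satisfies
$$(1+1/2500)^{T/2}\ge(16m^5)^n. \tag{2.2}$$
Then $m>5000$. Put $\xi=m^{-3}$.

A *weighted row* is a vector $b=wa$, where $a^T$ is a row of $A$ or of the identity matrix and the *weight* $w$ is an integer power of two. We call $\log w$ its *exponent*. A *frame* is a nonsingular $n\times n$ matrix of weighted rows.

The *basic procedure* receives a frame $G_0$. It maintains a matrix $F$ of weighted rows $b_i^T$, a multiplier $\lambda_i$ for each row, and a point $x$. Initially $F=G_0$, $\lambda=\mathbf 0$, and $x=\mathbf 0$. The rows of $G_0$ are called *old* and the others *new*. We write $H=F^TF$ and $H_0=G_0^TG_0$. The following steps are repeated $T$ times.

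1. Call the oracle at $x$, or at $\mathbf e_1$ if $x=\mathbf 0$. If that point is feasible, return it. Otherwise the returned row satisfies $a^Tx\le0$. Choose a weight $w$ such that $b=wa$ satisfies $1/50\le\|b\|_{H^{-1}}\le1/20$. Append $b^T$ to $F$ with multiplier $1$.
2. With the updated $H$, let $d=H^{-1}b$. Set $x:=x+d$ and $\lambda:=\lambda-Fd$.
3. For each new row with $\lambda_i\le1/3$, halve its weight and double $\lambda_i$.

In exact arithmetic, $F^T\lambda=\mathbf 0$ after each iteration. We allow the following errors in Step 2.

**(E)** The changes of $Fx$ and $\lambda$ are within distance $\xi$ of $Fd$ and $-Fd$, respectively, and the resulting $\lambda$ is within distance $\xi$ of $\ker F^T$.

Let $H^+$ be defined like $H$, but with each row at the weight it had when it entered $F$. Then $H_0\preceq H\preceq H^+$. Sylvester's identity $\det(H+bb^T)=(1+\|b\|^2_{H^{-1}})\det H$, applied to $H^+$, gives
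$$\det H^+\le2^T\det H_0. \tag{2.3}$$

**Lemma 2.1.** *Assume (E). After $k$ iterations, $\|\lambda\|^2\le k+1$ and at most $k$ halvings have occurred. If no solution is returned, then the final $H$ satisfies*
$$\det H\ge(16m^5)^n\det H_0,\qquad \|y\|_H\le m\|y\|_{H_0}\ \text{ whenever } Ay\ge\mathbf 0 .$$

*Proof.* We have $\|Fd\|^2=b^Td\le1/400$. By induction, the multipliers of new rows exceed $1/4$ after Step 2 and $1/3$ after Step 3. Step 3 maps the old kernel of $F^T$ onto the new one by a map of norm at most $2$. Thus, after each iteration, $\lambda$ is within $2\xi$ of its orthogonal projection $\lambda^*$ on $\ker F^T$, and $\lambda_i^*\ge1/4$ for new rows.

Let $v=\lambda+Fx$. A new row starts with $v_i\le1$. Step 2 changes $v$ by at most $2\xi$. A halving replaces $v_i$ by $v_i/2+3\lambda_i/2\le(v_i+1)/2$. After $k$ iterations, therefore, $v_i\le1+2k\xi$ for new rows and $|v_i|\le2k\xi$ for old rows. Hence
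$$\|\lambda^*\|^2=v^T\lambda^*\le(\sqrt k+2k\xi\sqrt m)\,\|\lambda^*\|,$$
which implies $\|\lambda\|^2\le k+0.1$.

On the other hand, if $\lambda$ is the vector at the start of an iteration, then
$$\|(\lambda,1)-Fd\|^2=\|\lambda\|^2+1-\|Fd\|^2-2(\lambda,0)^TFd\ge\|\lambda\|^2+1-\tfrac1{400}-\xi .$$
Including the error in (E), Steps 1 and 2 increase $\|\lambda\|^2$ by at least $0.99$. Each halving increases it by at least $3/16$. So there are at most $\frac{16}3(0.01k+0.1)$ halvings. This is at most $k$, and at most $T/2$ when $k=T$.

At least $T/2$ new rows are thus never halved. Add their matrices $bb^T$ to $H_0$ in the order of insertion. Each partial sum is dominated by the matrix $H$ at the time when the next of these rows was inserted. Hence each addition multiplies the determinant by at least $1+1/2500$, and (2.2) gives the determinant bound.

Finally, let $Ay\ge\mathbf 0$. Since $F^T\lambda^*=\mathbf 0$,
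$$\frac14\sum_{\text{new}}b_i^Ty\le-\sum_{\text{old}}\lambda_i^*b_i^Ty\le\sqrt m\,\|y\|_{H_0}.$$
The terms on the left are nonnegative, so $\|y\|_H^2\le(1+16m)\|y\|_{H_0}^2$. ∎

A *basis* is a frame $G$ consisting of rows of $F$. Its *tableau* is $C=FG^{-1}$. The basis is *reduced* if all entries of $C$ lie in $[-4,4]$. Put $R=(n2^B)^{n+1}$.

**Algorithm 2.1.**

Input: $n$, $B$, and the oracle.

Output: A solution of (2.1) or a decision that the cone is not full-dimensional.

0. Set $G_0:=I$ and $s:=0$.
1. Run the basic procedure. If it returns a solution, stop.
2. Replace $G_0$ by a reduced basis of the final $F$, and set $s:=s+1$.
3. If a weight in $G_0$ exceeds $m^sR$, decide that the cone is not full-dimensional. Otherwise go to Step 1.

One pass through Steps 1–3 is called a *phase*.

**Lemma 2.2.** *Under (E), Algorithm 2.1 is correct and has $O(L/\log m)$ phases. All weights, and all eigenvalues of the matrices $H$, lie between $2^{-O(L)}$ and $2^{O(L)}$.*

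*Proof.* For a reduced basis $G$ we have $H=G^TC^TCG$, and $\det C^TC\le(16m)^n$ by Hadamard's inequality. Also $\|Gy\|\le\|y\|_H$. By Lemma 2.1, after $s$ phases,
$$|\det G_0|\ge m^{2ns},\qquad\|G_0y\|\le m^s\|y\|\ \text{ whenever }Ay\ge\mathbf 0.$$
If the cone is full-dimensional, Cramer's rule gives $y$ with $\|y\|\le R$ and $a^Ty\ge1$ for all nonzero rows of $A$. The weight of such a row in $G_0$ satisfies $w\le wa^Ty\le m^sR$. The initial unit rows keep weight one. So the decision in Step 3 is correct.

By Hadamard's inequality, some weight in $G_0$ is at least $m^{2s}/(\sqrt n\,2^B)$. The algorithm therefore stops at the latest when $m^s>\sqrt n\,2^BR$.

Since $H\preceq16m^2G^TG$, the least eigenvalue of $H_0$ falls by a factor of at most $16m^2$ per phase. The largest eigenvalue is $2^{O(L)}$ at the start of a phase, by Step 3, and grows by a factor of at most $2^T$ during it. A returned row has $1\le\|a\|\le\sqrt n\,2^B$, so its initial exponent is $O(L)$ in absolute value. Its weight is halved at most $T$ times. ∎

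## 3. Linear equations

In this section the matrices have order $N\ge2$ and their entries have $O(\beta)$ bits, where $\beta\ge\log N$. An *admissible* vector is an integer vector with entries of $O(\beta)$ bits. Rational vectors are given over a common denominator. Here $\tilde O$ hides powers of the logarithms of $N\beta$, of the number of operations, and of the reciprocal of the permitted failure probability.

The next proof treats fractional and integer parts separately. The first half follows the outer product adjoint formula of Storjohann [15], whose inversion algorithm has a cost depending on the condition number. The second half avoids that dependence.

**Lemma 3.1.** *Let $S$ and $S'$ be nonsingular integer matrices with known determinants, and let $P=S^{-1}-S'^{-1}$ have rank at most $k$, where $1\le k\le N$. Using $\tilde O(k)$ exact products of $P$ and $P^T$ with admissible vectors and $\tilde O(kN^2\beta)$ bit operations, a Monte Carlo algorithm builds a representation from which any further such product is computed exactly in $\tilde O(N^2\beta)$ bit operations.*

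*Proof.* It suffices to know each product modulo $\mathbb Z^N$ and, separately, to within $1/4$ in each coordinate.

*The fractional part.* Let $\Gamma(P)$ be the image of $\mathbb Z^N$ under $P$ in $(\mathbb Q/\mathbb Z)^N$. This group is generated by $k$ elements, and its order is at most $|\det S\det S'|=2^{O(N\beta)}$. Its exponent is the least common denominator $q$ of the entries of $P$.

Draw logarithmically many pairs of random $0/1$ vectors $u_i,v_i$. For each prime divisor of $q$, the matrix $qP$ is nonzero modulo that prime. So the prime fails to divide $c_i=q\,u_i^TPv_i$ with probability at least $1/4$. We may thus assume that this happens for some $i$ for each of the $O(N\beta)$ prime divisors. Then $q$ is the least common denominator of the numbers $u_i^TPv_i$. If $q=1$, stop.

Otherwise write $q=\prod q_i$, where $q_i$ is the largest divisor of $q/(q_1\cdots q_{i-1})$ coprime to $c_i$. This needs no factoring, because the largest divisor of $r$ coprime to $c$ is $r/\gcd(r,c^{\lceil\log r\rceil}\bmod r)$. Put
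$$u=\sum(q/q_i)u_i,\qquad v=\sum(q/q_i)v_i .$$
The $q_i$ are pairwise coprime, so $c=q\,u^TPv$ is a unit modulo $q$. From the products $Pv_i$ and $P^Tu_i$ compute
$$f=c^{-1}qPv\bmod q,\qquad g=qP^Tu\bmod q .$$
Store $(f,g,q)$ and replace $P$ by $P'=P-fg^T/q$.

The group $\Gamma(P')$ is the image of $\Gamma(P)$ under $\gamma\mapsto\gamma-c^{-1}(q\,u^T\gamma)Pv$. This map is a projection whose kernel is the cyclic group of order $q$ generated by $Pv$. Thus the step removes the largest invariant factor of $\Gamma(P)$. After at most $k$ steps the remaining matrix is integer, and the stored moduli have product $2^{O(N\beta)}$.

The stored terms have $O(N^2\beta)$ bits in total. Their sum, or its transpose, can be applied to an admissible vector in $\tilde O(N^2\beta)$ operations by adding the fractions along a binary tree. This also bounds the cost of each step of the construction.

*The approximation.* Start again with the original $P$. Fix $\theta=2^{-O(\beta)}\le1$ so small that an entrywise error $N\theta$ in $P$ changes each required product by at most $1/4$ per coordinate. We perform Gaussian elimination on the residual, which is $P$ minus the terms stored so far, restricted to the rows and columns not yet deleted.

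Multiply the residual by logarithmically many random sign vectors. Compute the row in which the largest absolute value occurred, and let $\pi$ be its entry of largest absolute value. For any row, the product with a random sign vector is at least as large in absolute value as the largest entry with probability at least $1/2$. We may therefore assume that all entries of the residual are at most $N|\pi|$ in absolute value.

If $|\pi|\le\theta$, stop. Otherwise store the pivot row and the pivot column divided by $\pi$, rounded so that their outer product has entrywise error at most $\theta/N^4$. This takes $O(\log(N|\pi|/\theta))$ bits per entry. Delete the row and the column, and continue. At the end, the sum of the stored terms is entrywise within $N\theta$ of $P$.

Let $\pi_1,\dots,\pi_s$ be the pivots. Let $E$ be the sum of the rounding errors, each restricted to the rows and columns remaining after its step. Then $\|E\|\le\theta/N^2$, and the $\pi_j$ are the pivots of exact elimination on $P+E$. Their product is a minor of $P+E$ up to sign. If $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $P+E$, then
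$$|\pi_1\cdots\pi_s|\le\sigma_1\cdots\sigma_s. \tag{3.1}$$
Before step $j$ a matrix of rank $j-1$ has been subtracted, so $\sigma_j\le N^2|\pi_j|+\theta/N^2\le N^3|\pi_j|$. For $j>k$ we have $\sigma_j\le\|E\|\le|\pi_j|/N^2$. Now (3.1) gives $2(s-k)\le3k$, so $s=O(k)$.

The singular values of $S$ are at most $2^{O(\beta)}$ and have product at least one. Hence $\prod_j\max(1,\sigma_j(S^{-1}))=2^{O(N\beta)}$, and the same holds for $S'$. Weyl's inequality $\sigma_{2j-1}(P)\le\sigma_j(S^{-1})+\sigma_j(S'^{-1})$ shows that the right side of (3.1) is $2^{O(N\beta)}$. Therefore $\sum_j\log(N|\pi_j|/\theta)=O(N\beta)$. The stored terms again have $O(N^2\beta)$ bits and can be applied in $\tilde O(N^2\beta)$ operations. ∎

**Lemma 3.2.** *Let an integer matrix $S$, initially a multiple of the identity, undergo updates $S:=S+uv^T$ with admissible $u,v$. Suppose that it stays nonsingular with entries of $O(\beta)$ bits. A Monte Carlo algorithm supports these updates, and exact queries for $\det S$, $S^{-1}b$, and $S^{-T}b$ with admissible $b$, in $\tilde O(N^2\beta)$ amortized bit operations each.*

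*Proof.* We use the logarithmic method of Bentley and Saxe [2]. Let $S_t$ be the matrix after $t$ updates, and let $k(t)$ be the largest power of two dividing $t$. At time $t$ apply Lemma 3.1 to
$$P_t=S_t^{-1}-S_{t-k(t)}^{-1},$$
whose rank is at most $k(t)$. Each $S_t^{-1}$ is the sum of $S_0^{-1}$ and at most $1+\log t$ such matrices, which gives the query time.

Sylvester's identity gives $\det S_t$. The Sherman–Morrison formula reduces a product with $S_t^{-1}$ or its transpose to a constant number of queries for $S_{t-1}$. This supplies the products needed to represent $P_t$. Update $t$ thus costs $\tilde O(k(t)N^2\beta)$, and $\sum_{j\le t}k(j)\le t(1+\log t)$. ∎

## 4. Implementation

We now implement one phase in $\tilde O(n^3B)$ bit operations. Condition (E) is established one iteration at a time, so Lemmas 2.1 and 2.2 apply to the part of the run already performed. Until Theorem 4.1, we assume that no random choice fails.

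Choose a power of two $\Lambda=\Theta(L)$, with $\Lambda\ge L$, such that all exponents lie in $[-\Lambda,\Lambda)$. Let $g_0$ be the least power of two with $g_0\ge B+\log n$, and put $h=\log(2\Lambda/g_0)=O(\log n)$. Let $\eta$ and $\varepsilon$ be the largest powers of two with
$$\eta\le\xi(6m)^{-h-2},\qquad\varepsilon\le\eta^2/(100m).$$
Then $\log(1/\varepsilon)=O(\log^2n)$. An integer is *short* if it has $O(B)+(\log n)^{O(1)}$ bits.

We maintain a basis $G=WM$, where $W$ is the diagonal matrix of weights and $M$ is integer. A *pivot* exchanges one of its rows for another row of $F$. Let $A'$ consist of the unweighted rows of $F$. We pad $A'$, $F$, and $\lambda$ with zeros to $m$ rows. Throughout the run we apply Lemma 3.2 to
$$\begin{pmatrix}M&0\\A'&I\end{pmatrix}.$$
An insertion or a pivot is one update, and passing to the next phase takes $O(m)$ updates. In $\tilde O(n^2B)$ amortized operations we thus obtain, exactly, $M^{-1}r$ or $M^{-T}r$ for a vector $r$ of short integers, or any row or column of the tableau.

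An *event* is an insertion, a halving, a pivot, or a *move*, that is, an execution of Step 2 of the basic procedure. A pivot *involves* the two exchanged rows, and a move involves the row just inserted. An insertion or a halving involves its own row.

The next lemma uses Knuth's exchange rule [11] and the backward stability of low-rank inverse updates; compare [1].

**Lemma 4.1.** *With at most $5T$ events and $\tilde O(n^3B)$ bit operations per phase, we can perform the basic procedure, except for the updates of $x$, with the accuracy required in (E). The basis is reduced at each move and at the end of the phase. At each move we obtain a dyadic vector $z$, with entries of $O(\log^2n)$ bits, such that*
$$\|z-Gd\|\le3\varepsilon. \tag{4.1}$$

*Proof.* Since $C$ contains an identity submatrix, $C^TC\succeq I$. It follows that
$$J=\begin{pmatrix}I&C\\C^T&0\end{pmatrix}$$
satisfies $\|J^{-1}\|\le2$. We store matrices $\tilde C$ and $Y$ such that, after $t$ events,
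$$\|\tilde C-C\|\le t\varepsilon/m^3,\qquad\|Y^{-1}-J\|\le t\varepsilon/m^3. \tag{4.2}$$
At the start of a phase $G=G_0$, and both matrices are known exactly.

After Steps 1 and 3, as long as $\tilde C$ has an entry of absolute value greater than $3$, we pivot on an entry $(i,j)$ of largest absolute value. This multiplies $|\det G|$ by $|C_{ij}|>2$. A halving divides $|\det G|$ by at most two, and $(\det G)^2\le\det H$. By (2.3) and Lemma 2.1,
$$\sum_{\text{pivots}}\log|C_{ij}|\le2T. \tag{4.3}$$
Hence there are at most $5T$ events, and the basis is reduced when pivoting stops.

An insertion or a halving changes one row or one column of $C$. A pivot subtracts $C\mathbf e_j(\mathbf e_i^TC-\mathbf e_j^T)/C_{ij}$. In each case the change has rank at most one, and we compute its factors exactly by Lemma 3.2. Errors in $\tilde C$ therefore do not propagate.

Let $\rho\ge2$ bound the absolute values of the entries of $C$ before and after the event. Round the factors to $O(\log(m\rho/\varepsilon))$ binary places and add the resulting change to $\tilde C$. Update $Y$ by the Woodbury formula for the corresponding change of $J$, which has rank at most two. Round both results to $O(\log(m\rho/\varepsilon))$ places. Since $\|Y^{-1}\|=O(m\rho)$, this precision preserves (4.2). For a pivot we can take $\rho=O(|C_{ij}|)$, and for other events $\rho=O(m)$. By (4.3), all these updates cost $\tilde O(n^3B)$.

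To choose the weight in Step 1, compute $c=G^{-T}a$ exactly. We have $\|a\|^2_{H^{-1}}=c^T(C^TC)^{-1}c$, and the lower right block of $J^{-1}$ is $-(C^TC)^{-1}$. The basis is reduced, so $I\preceq C^TC\preceq16m^2I$. After scaling $c$ by a power of two and rounding it, we obtain $\|a\|_{H^{-1}}$ from $Y$ to within one percent, which suffices.

For Step 2 let $\lambda^\circ$ be the vector of multipliers after the insertion. Then
$$J^{-1}(\lambda^\circ,\mathbf 0)=(\lambda^\circ-Cz^*,z^*),$$
where $Cz^*$ is the orthogonal projection of $\lambda^\circ$ on the range of $F$. Using $Y$, compute both parts to within $\varepsilon$, and take them as the new $\lambda$ and as $z$. The new $\lambda$ is within $\varepsilon$ of $\ker F^T$, and within $2\varepsilon$ after Step 3. The same was true in the previous iteration, so $\|Cz^*-Fd\|\le2\varepsilon$. This proves (4.1) and the assertions of (E) about $\lambda$. ∎

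It remains to approximate $G^{-1}z=M^{-1}W^{-1}z$. Lemma 3.2 does not apply directly, because the weights may have $n$ different magnitudes spread over $\Theta(L)$ bits. Splitting $z$ by magnitude would require up to $n$ solutions per move. We show that most of them can be avoided.

Give each position of the basis a *label* at the start of the phase. Whenever its row or weight changes, retire the label and issue a fresh one. There are $O(m)$ labels, and each has a fixed exponent. We regard $z$ as a vector indexed by all labels, with zeros at labels not in use at the time of the move. Note that $\|z\|\le1$.

For $g=g_0,2g_0,\dots,2\Lambda$, divide $[-\Lambda,\Lambda)$ into half-open *$g$-intervals* of length $g$. For such an interval $\mathcal I$, let $z_{\mathcal I}$ be the part of $z$ on labels with exponent in $\mathcal I$.

**Lemma 4.2.** *Consider $k$ consecutive events of a phase. Let $Z_{\mathcal I}$ be the matrix whose columns are the vectors $z_{\mathcal I}$ of the moves among them. Let $r_{\mathcal I}$ be the number of its singular values greater than $\eta/2$. Then, summing over all $g$-intervals,*
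$$\sum_{\mathcal I}r_{\mathcal I}=O(k)+\tilde O(\Lambda/g).$$

*Proof.* Put $\gamma=\lceil\log(m2^B/\varepsilon)\rceil$. For an integer $\tau$ define two subspaces of $\mathbb R^n$:

- $K_\tau$ is the common kernel of all rows whose exponent is at least $\tau$ at some time in the phase.
- $V_\tau$ is spanned by the eigenvectors of $H_0$ with eigenvalues at least $4^{\tau+\gamma}$.

If $F'$ is any matrix of at most $m$ weighted rows with exponents less than $\tau$, then
$$\|F'v\|\le m2^{B+\tau}\|v\|\le\varepsilon\|v\|_{H_0}\qquad(v\in V_\tau). \tag{4.4}$$
The old rows with exponent at least $\tau$ vanish on $K_\tau$. Applying (4.4) to the other old rows gives
$$|u^TH_0v|\le\varepsilon\|u\|_{H_0}\|v\|_{H_0}\qquad(u\in K_\tau,\ v\in V_\tau). \tag{4.5}$$
In particular, $\delta(\tau)=n-\dim K_\tau-\dim V_\tau$ is nonnegative.

We first bound the sum of these numbers. Choose $n$ independent rows greedily among all rows of the phase, in decreasing order of their exponents on entering $F$. Let these exponents be $f_1,\dots,f_n$. Then $n-\dim K_\tau$ is the number of $f_j\ge\tau$. The unweighted rows form a nonsingular *integer* matrix, so $\sum f_j\le\frac12\log\det H^+$. If $\mu_1,\dots,\mu_n$ are the eigenvalues of $H_0$, then by (2.3)
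$$\sum_{\tau\in\mathbb Z}\delta(\tau)=\sum_jf_j-\sum_j\left(\lfloor\tfrac12\log\mu_j\rfloor-\gamma\right)\le T+n(\gamma+1)=\tilde O(\Lambda). \tag{4.6}$$

Fix $\mathcal I=[l,l+g)$. Choose integers $\tau_1\in[l+g,l+2g)$ and $\tau_2\in(l-g,l]$ minimizing $\delta$. Call one of the $k$ events *near* if it involves a row whose exponent, just before or after the event, is in $[\tau_2,\tau_1)$. Let $k_{\mathcal I}$ be the number of near events. Each event is near for $O(1)$ intervals. By (4.6), it suffices to prove
$$r_{\mathcal I}\le\delta(\tau_1)+\delta(\tau_2)+O(k_{\mathcal I}). \tag{4.7}$$

Call the at most $2k_{\mathcal I}$ rows involved in near events *exceptional*. Let $Q$ be the matrix of the other weighted rows with exponent in $[\tau_2,\tau_1)$. These rows are present throughout the $k$ events, with unchanged weights and labels. Let $U$ be the subspace of $K_{\tau_1}\cap V_{\tau_2}$ on which all exceptional rows vanish.

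Let $d_1,d_2,\dots$ be the exact vectors $d$ of the moves under consideration. At the time of move $t$ we have $F^TFd_t=b$ and $\|Fd_t\|\le1$. Thus $\|d_t\|_{H_0}\le1$ and $\|Qd_t\|\le1$. Every row of $F$ outside $Q$, including $b$, is exceptional, or has exponent at least $\tau_1$, or has exponent less than $\tau_2$. Rows of the first two kinds vanish on $U$, and (4.4) applies to the third. Multiplying $F^TFd_t=b$ by $u^T$ gives
$$|(Qu)^TQd_t|\le2\varepsilon\|u\|_{H_0}\qquad(u\in U). \tag{4.8}$$

Since $K_{\tau_2}\subseteq K_{\tau_1}$, inequality (4.5) applies to each pair of the subspaces $V_{\tau_1}$, $U$, and $K_{\tau_2}$. Their sum is therefore direct, and each component of a vector in it has at most twice the $H_0$-norm of that vector. Moreover,
$$\dim U\ge\dim K_{\tau_1}+\dim V_{\tau_2}-n-2k_{\mathcal I}.$$
So the sum has codimension at most $r=\delta(\tau_1)+\delta(\tau_2)+2k_{\mathcal I}$.

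Let $\|\alpha\|=1$, and suppose that $y=\sum\alpha_td_t$ lies in this sum. Write $y=v+u+u'$ accordingly. Then $\|\alpha\|_1$, $\|y\|_{H_0}$, and $\|Qy\|$ are at most $\sqrt m$. We have $Qu'=\mathbf 0$, and $\|Qv\|\le2\varepsilon\sqrt m$ by (4.4). Together with (4.8), this gives
$$\|Qy\|^2=(Qu)^TQy+(Qv)^TQy\le4\varepsilon m+2\varepsilon m .$$
The condition on $\alpha$ has codimension at most $r$. Hence the matrix with columns $Qd_t$ has at most $r$ singular values greater than $\sqrt{6\varepsilon m}$.

Only $O(k_{\mathcal I})$ nonzero rows of $Z_{\mathcal I}$ belong to labels of exceptional rows. By (4.1), the remaining nonzero part of $Z_{\mathcal I}$ is within $3\varepsilon\sqrt m$ of a submatrix of $(Qd_t)_t$. Since $\sqrt{6\varepsilon m}+3\varepsilon\sqrt m\le\eta/2$, we obtain (4.7). ∎

The subspaces in this proof depend on future answers of the oracle. The following procedure does not need to know them.

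**Lemma 4.3.** *Let $p$ be an odd prime of $O(\log(nB))$ bits which divides none of the determinants $\det M$ of the phase. Then all updates of $x$ in the phase can be performed, with the accuracy required in (E), in $\tilde O(n^3B)$ bit operations. The entries of $x$ have $O(L)$ bits.*

*Proof.* For a vector $c$ indexed by labels, let $\bar c\in\mathbb R^n$ be its restriction to the labels now in use, and put $\Phi(c)=M^{-1}W^{-1}\bar c$.

For each $g>g_0$ let $X_g$ be the least power of $p$ with $X_g\ge2^g$. We keep a list, emptied at the start of the phase and after every $2\Lambda/g$ events. It consists of triples
$$(c,\ c',\ \Phi(c')\bmod X_g),$$
where $c$ and $c'$ are dyadic vectors supported on the labels of one $g$-interval. The residue is defined because $p$ is odd and does not divide $\det M$. By Lemma 3.2, after clearing denominators, we also maintain
$$\Omega_g=\eta^2I+\sum cc^T,$$
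where the sum is over the list. This matrix is block diagonal with respect to the $g$-intervals.

Suppose that the label at position $j$ is replaced. Let $a^T$ be the unweighted row now at that position, and let $M$ be the updated matrix. Each stored residue $y$ is corrected by
$$y:=y-(a^Ty)M^{-1}\mathbf e_j\pmod{X_g}. \tag{4.9}$$
This preserves the values of the other basic rows and gives value zero to the fresh label, as required.

*Evaluation.* Given a $g$-interval $\mathcal I$, the following recursive routine returns an approximation $z'$ of $z_{\mathcal I}$ and the exact vector $\Phi(z')$.

(a) If $g=g_0$, put $z'=z_{\mathcal I}$. Then $W^{-1}\bar z'$ is a power of two times a vector of short integers, and Lemma 3.2 gives $\Phi(z')$.

(b) If $g>g_0$ and $z_{\mathcal I}^T\Omega_g^{-1}z_{\mathcal I}>1$, call the routine for the two halves of $\mathcal I$ and add the results. Append $(z_{\mathcal I},z',\Phi(z')\bmod X_g)$ to the list.

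(c) Otherwise put $v=\Omega_g^{-1}z_{\mathcal I}$. Summing over the listed vectors which belong to $\mathcal I$, we have
$$z_{\mathcal I}=\eta^2v+\sum(c^Tv)c,\qquad\eta^2\|v\|^2+\sum(c^Tv)^2\le1. \tag{4.10}$$
Compute multiples $\alpha_c$ of $\eta$ with $|\alpha_c-c^Tv|\le\eta$, and put $z'=\sum\alpha_cc'$. The same combination of the stored residues gives $\Phi(z')\bmod X_g$.

In case (c) we recover $\Phi(z')$ by one step of Dixon's lifting [6]. By induction on $g$, the entries of all vectors $z'$ have $O(\log^3n)$ bits. So for a suitable integer $\nu$, the vector $s=2^\nu W^{-1}\bar z'$ is integer with entries of $g+O(\log^3n)$ bits. We know the vector $y\in\{0,\dots,X_g-1\}^n$ congruent to $M^{-1}s$. Then
$$r=(s-My)/X_g$$
is a vector of short integers, and
$$M^{-1}s=y+X_gM^{-1}r .$$
Since $X_g$ is odd, $r$ can be computed modulo a sufficiently large short power of two, without forming $My$. This costs $\tilde O(n^2B)$. Lemma 3.2 then gives $M^{-1}r$.

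*Accuracy.* At most $m$ listed vectors belong to any one interval. Let $e_j$ be the largest error $\|z'-z_{\mathcal I}\|$ for $g=2^jg_0$. Then $e_0=0$, and each listed pair for this $g$ has $\|c-c'\|\le2e_{j-1}$. By (4.10),
$$e_j\le(m+1)\eta+4me_{j-1},$$
so $e_j\le(6m)^j\eta$. For each move we call the routine for $[-\Lambda,\Lambda)$. As $\|C\|\le4m$,
$$\|F(\Phi(z')-d)\|\le4m\left(3\varepsilon+(6m)^h\eta\right)\le\xi/2 .$$
We round $\Phi(z')$ to $O(L)$ binary places and add it to $x$. By Lemma 2.2, this gives (E) and the bound on the size of $x$.

*Cost.* Suppose that the list for $g$ has $t$ members. Each of them more than doubled $\det\Omega_g$. The listed vectors belonging to $\mathcal I$ are columns of the matrix $Z_{\mathcal I}$ of Lemma 4.2, taken for the at most $2\Lambda/g$ events since the list was emptied. Therefore
$$2^t\le\det(\Omega_g/\eta^2)\le(1+m/\eta^2)^{\sum r_{\mathcal I}}(5/4)^t,$$
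and Lemma 4.2 gives $t=\tilde O(\Lambda/g)$.

A stored residue has $O(ng)$ bits. Thus a linear combination of the residues in a list, or the correction (4.9) of a whole list, costs $\tilde O(n\Lambda)=\tilde O(n^2B)$. The vectors $c$ and $c'$ in a list have $\tilde O(n^2)$ bits in total, and the $\alpha_c$ can be computed from $v$ rounded to $O(\log^2n)$ places. So every event, and every call of the routine apart from its recursive calls, costs $\tilde O(n^2B)$ amortized.

The list for $g$ is started at most $1+5Tg/(2\Lambda)$ times. Hence case (b) occurs $\tilde O(T+\Lambda/g)=\tilde O(n)$ times for each of the $O(\log n)$ values of $g$. The number of calls is at most $T$ plus twice the number of occurrences of (b), which is $\tilde O(n)$. ∎

**Theorem 4.1.** *Let $A$ have integer entries in $[-2^B,2^B]$. For every constant $c>0$, Algorithm 2.1 has a randomized implementation which, with probability at least $1-(nB)^{-c}$, solves (2.1) or correctly decides that the cone is not full-dimensional. It makes $O(n^2(B+\log n))$ oracle calls, each with a query of $O(n^2(B+\log n))$ bits, and performs*
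$$\tilde O(n^4B^2)$$
*bit operations outside the oracle.*

*Proof.* By Lemma 2.2 there are $O(L/\log m)$ phases of at most $T$ calls, hence $O(nL)$ calls. By Lemmas 4.1 and 4.3, each phase costs $\tilde O(n^3B)$.

Randomness is used only for the prime $p$ and inside Lemma 3.2. As long as neither fails, all results of these computations are exact, so the queries and the bases do not depend on the random choices. Consider the run without failures. It has $(nB)^{O(1)}$ bases, and each determinant has $O(L)$ prime divisors. A random odd prime below a sufficiently large fixed power of $nB$ avoids all of them with the required probability. The failure probability in Lemma 3.2 is made equally small at a logarithmic cost. We abort any run which exceeds the stated bounds. ∎

**Remark 4.1.** In [4] the entries may be rational. Theorem 4.1 applies to such a system with $B$ measured after clearing the denominators in each row, which can increase $B$ by a factor of about $n$.

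## 5. Lower bound

We assume that each query is written in full as a binary string. The encoding of points by strings is arbitrary, but it is fixed in advance and does not refer to earlier queries. The proof uses nested intervals, as in Nemirovsky and Yudin [13], with auxiliary variables which keep the coefficients small.

**Theorem 5.1.** *For all $n\ge25$ and $B\ge1$ there is a distribution of full-dimensional systems (2.1) with integer entries in $[-2^B,2^B]$ with the following property. Let the oracle return the first violated row. For every randomized algorithm, except with probability $2^{-\Omega(n^2B)}$, the algorithm either fails to find a solution or makes $\Omega(n^2B)$ queries of $\Omega(n^2B)$ bits each.*

*Proof.* Put $k=\lfloor(n-1)/2\rfloor$, $X=2^B$, and $D=\lfloor kB/4\rfloor$. The variables are $t_0,\dots,t_k$ and $y_1,\dots,y_{n-k-1}$. The system begins with
$$0\le t_j-Xt_{j-1}\le t_0\quad(1\le j\le k),\qquad0\le y_i\le t_k\quad\text{for all }i. \tag{5.1}$$
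A nonzero solution of (5.1) has $t_k>0$, and we scale it so that $t_k=1$. Downward induction on $j$ gives $0\le X^{j-k}-t_j\le t_0\le X^{-k}$.

For $\alpha=\sum_{j<k}\alpha_jX^{j-k}$ with digits $\alpha_j\in\{0,\dots,X-1\}$, let $\ell_\alpha(t)=\sum_{j<k}\alpha_jt_j$. Since $k\ge12$,
$$0\le\alpha-\ell_\alpha(t)\le kX^{1-k}<4^{-D}/2. \tag{5.2}$$

Draw independent uniform bits $\omega_{ir}$ for all $i$ and $1\le r\le D$. Put $\alpha(i,r)=\sum_{l\le r}2\omega_{il}4^{-l}$. In order of increasing $r$, append the pairs of inequalities
$$\ell_{\alpha(i,r)}(t)\le y_i\le\ell_{\alpha(i,r)+4^{-r}}(t).$$
Both subscripts are multiples of $X^{-k}$ in $[0,1)$, so the coefficients are as required. There are $S=D(n-k-1)=\Theta(n^2B)$ pairs. Number them and their bits from $1$ to $S$.

The cone is full-dimensional. Indeed, take $t_j=Xt_{j-1}+t_0/2$ with $t_k=1$, and $y_i=\alpha(i,D)+4^{-D}/2$. By (5.2), all inequalities hold strictly.

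Given the earlier bits, the two possible intervals $[\alpha(i,r),\alpha(i,r)+4^{-r}]$ are at distance $4^{-r}$. By (5.2), a nonzero solution of (5.1) satisfies a given pair for at most one value of its bit.

Fix the random choices of the algorithm, and treat its output as a last query. Let $x^j$ be the first nonzero query satisfying (5.1) and the first $j-1$ pairs. Its existence and value depend only on the first $j-1$ bits, because these bits determine all earlier answers. Conditional on them, with probability at least $1/2$, the point $x^j$ does not exist or violates pair $j$. By the Azuma–Hoeffding inequality, except with probability $2^{-\Omega(S)}$, this happens for at least $S/8$ indices $j>S/2$.

If the algorithm finds a solution, all $x^j$ exist. These indices then give at least $S/8$ distinct infeasible queries, each satisfying (5.1) and the first $\lfloor S/2\rfloor$ pairs. A fixed nonzero point satisfies these inequalities with probability at most $2^{-\lfloor S/2\rfloor}$. Fewer than $2^{S/4+1}$ points have an encoding of length at most $S/4$. Hence, except with probability $2^{-\Omega(S)}$, each of these queries is longer than $S/4$ bits. ∎

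**Corollary 5.1.** *Consider full-dimensional systems (2.1) with $n\ge25$ and integer entries in $[-2^B,2^B]$, and suppose that each query is written in full. The number of bit operations outside the oracle which is necessary and sufficient in the worst case to find a solution with probability at least $2/3$ is $n^4B^2$, up to a factor polynomial in $\log(nB)$.*

*Proof.* Combine Theorems 4.1 and 5.1. ∎
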